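# Cone Algorithm: The Cost of Monotone Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan's convergence theorem says that, after an initial period, every correction of the cone algorithm turns the axis toward the axis of the smallest covering cone. We determine what this property costs. We consider all deterministic procedures that receive one adversarially chosen uncovered vector per correction, with no limit on memory or computation. Let the required angle θ be fixed and exceed the smallest covering angle by a small amount δ. For acute θ, the optimal worst-case number of corrections of a procedure that never turns away from the optimal axis is of order δ⁻¹ min{n, ln(1/δ)} in every dimension n ≥ 2. In high dimension we find the leading constant, and the sharp trade-off when the first K = o(1/δ) corrections are exempt. For a right angle, such procedures need order δ⁻² corrections already in dimension O(ln³(1/δ)), where polylogarithmically many suffice without monotonicity.**

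***Index Terms*—Covering cones, perceptron, Fejér monotonicity, lower bounds, self-contracted curves.**

## I. INTRODUCTION

Let $Y$ be a finite set of unit vectors in an open homogeneous halfspace of $R^n$. A cone with axis $w$ and angle $\theta$ *covers* $Y$ if $\angle(w,y)\le\theta$ for all $y\in Y$. Let $w_s$ and $\theta_s$ be the unit axis and the angle of the smallest covering cone. Thus $w_s$ is the maximum margin direction. Throughout,
$$\theta_s<\theta\le\pi/2,\qquad \delta=\theta-\theta_s,\qquad \lambda=\ln(1/\delta).$$

Call $y\in Y$ a *violator* of $w$ if $\angle(w,y)\ge\theta$. The cone algorithm of Wan [15] repeatedly takes any violator $y_k$ of $w_k$ and sets
$$w_{k+1}=w_k+\rho_ky_k,\tag{1}$$
with $\rho_k=1$. For $\theta=\pi/2$ this is the perceptron algorithm, which makes $O(\delta^{-2})$ corrections [11]. For unit vectors and acute angles, Wan's main theorem takes the following form.

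*Theorem 1 ([15, Theorem 3 and its proof]):* Fix $\theta<\pi/2$ and let $|w_0|=1$. There is $K_0=O(1/\delta)$ such that $\angle(w_{k+1},w_s)<\angle(w_k,w_s)$ for every correction with $k>K_0$.

Wan suggested choosing the coefficients $\rho_k$ to speed up the algorithm, and identified the absence of an iteration bound as its chief defect. Panagiotakopoulos and Tsampouka later gave a bound for the same rule, which they call the perceptron with fixed margin condition.

*Theorem 2 ([12, Theorem 1]):* For fixed $\theta<\pi/2$, the cone algorithm started from zero makes $O(\lambda/\delta)$ corrections as $\delta\to0$.

In this paper we ask how far these two theorems can be improved together, by other coefficients or by an entirely different correction rule. We show that the waiting time $K_0$ can be removed, and that the factor $\lambda$ can be removed, but that in high dimension no deterministic procedure that accepts arbitrary violators removes both. We also determine how the cost of monotonicity depends on the dimension, and treat the right angle.

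## II. MONOTONE CORRECTION PROCEDURES

A *procedure* is given $n,\theta,\delta$ and a unit initial axis $w_0$. Put $\phi=\theta-\delta$. A set $Y$ is *admissible* if $\theta_s=\phi$ and $\angle(w_0,w_s)\le\phi$. The second condition holds, for example, whenever $w_0\in Y$.

As long as $w_k$ has a violator, an adversary presents one, $y_k$. The procedure then computes a unit vector $w_{k+1}$ by an arbitrary deterministic function of everything it has seen. This is one correction. The procedure is *$K$-monotone* if, in every run on every admissible set,
$$\angle(w_{k+1},w_s)\le\angle(w_k,w_s)\qquad\text{for all }k\ge K.$$
It is *monotone* if this holds with $K=0$. Let $N_K=N_K(n,\theta,\delta)$ be the least worst-case number of corrections of a $K$-monotone procedure.

The letters $c,C$ denote positive constants depending at most on $\theta$. We always assume that $\delta$ is below a positive threshold depending only on $\theta$.

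*Theorem 3 (the cost of monotonicity):* Fix $\theta<\pi/2$. For every $n\ge2$,
$$c\,\frac{\min\{n,\lambda\}}{\delta}\le N_0\le C\,\frac{\min\{n,\lambda\}}{\delta}.$$
If $\delta\to0$ and $n/\lambda\to\infty$, then
$$N_0=(1+o(1))\,\frac{\tan\theta}{2\delta}\ln\frac1\delta.\tag{2}$$

*Proof:* See the Appendix.

The value (2) is attained by turning the axis toward each violator through an angle slightly less than $2\delta$. Up to normalization, this is a rule of the form (1). In this regime, therefore, storing all past violators does not improve even the leading constant.

### A. Monotone Procedures Versus the Cone Algorithm

Theorem 1 exempts the first $K_0$ corrections. The next theorem gives the value of such an exemption.

*Theorem 4:* Fix $\theta<\pi/2$. If $K\ge1$, $K\delta\to0$ and $n\ge\delta^{-2}$, then
$$N_K=(1+o(1))\,\frac{\tan\theta}{2\delta}\ln\frac1{K\delta}.$$
If $K\ge1/\delta$, then $N_K\le C/\delta$ for every $n\ge2$.

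*Proof:* See the Appendix.

The upper bounds again use rules of the form (1). Hence, for $n\ge\delta^{-2}$, the order $1/\delta$ of Wan's waiting time is the smallest compatible with $O(1/\delta)$ corrections. If the waiting time is cut to $\delta^{-b}$ for a fixed $b<1$, no procedure improves on the order in Theorem 2.

### B. Monotone Procedures Versus the Perceptron Algorithm

At a right angle the dependence on the dimension changes from linear to exponential.

*Theorem 5:* Let $\theta=\pi/2$. For every $n\ge2$,
$$c\,\delta^{-1}e^{c\min\{n,\lambda\}}\le N_0\le\min\{C^n\delta^{-1},\,C\delta^{-2}\},\tag{3}$$
and
$$N_0\ge c\,\delta^{-2}\exp\left(-C\sqrt{\lambda^3/n}\right).\tag{4}$$

*Proof:* See the Appendix.

Thus $N_0=\delta^{-1+o(1)}$ if $n/\lambda\to0$, and $N_0=\delta^{-2+o(1)}$ if $n/\lambda\to\infty$. For $n\ge\lambda^3$, no monotone procedure improves on the perceptron bound by more than a constant factor.

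### C. These Bounds Versus Other Related Bounds

Without monotonicity, cutting plane methods need only $O(n\lambda)$ corrections; compare [7], [10]. After the first correction, use the centroid of the part of the unit ball within angle $\theta$ of all presented vectors. Each violator removes a constant fraction of this convex body [5], and the body always contains the sector of angle $\delta$ about $w_s$. So in dimension $\lceil\lambda^3\rceil$, monotonicity raises the cost of separation from $O(\lambda^4)$ to order $\delta^{-2}$.

The classical $\Omega(\delta^{-2})$ bound for unrestricted procedures uses about $\delta^{-2}$ orthogonal directions [10]. Blanchard [2] obtained polynomial lower bounds for convex feasibility in much lower dimension by restricting memory. Monotone approach to the solutions, or Fejér monotonicity, underlies the relaxation method [9], which Goffin [4] showed is not polynomial. Our bounds restrict neither the memory nor the form of the rule. The logarithm in (2) cannot come from a bound for unrestricted procedures, by the last part of Theorem 4.

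### D. The Hard Sets

Our adversary leads the axis along a long curve on the sphere. It keeps open the possibility that $w_s$ lies just ahead, which limits the step to $2\delta$. It also keeps open possibilities to either side, which force the step to be nearly tangent to the curve. It cancels the remaining error by tilting the next violator. The error is measured in a norm built from the chords of the remaining curve. This argument, Lemma 4, is the main new ingredient.

The curves are *self-contracted*: they steadily approach each of their later points. Length bounds for such curves are due to Manselli and Pucci [8]; see also [3], [6]. Richtárik and Li [13] study a similar contrast between low- and high-dimensional step counts for one particular method. We also recall an informal announcement by S. Bubeck of length bounds exponential in the dimension, from work with Angel, Merchán and Nazarov. We claim no novelty for exponential length as such, and we prove the estimates we need. Our curves superpose helices at many scales, an idea familiar from snowflake embeddings [1].

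## III. CONCLUSION

For a fixed acute angle, we have found the order of the optimal number of monotone corrections in every dimension, and its leading constant in high dimension. Suitable coefficients in Wan's rule attain that constant. At a right angle, monotonicity forces the perceptron bound in polylogarithmic dimension.

The lower bounds concern deterministic procedures that must accept any violator, as the cone algorithm does. They do not cover procedures that may request the farthest vector. The best exponential rate in (3), and the least dimension in which $N_0$ has order $\delta^{-2}$, are not determined here.

## APPENDIX

Put $\kappa=\cot\theta$. Call $z\ne0$ a *candidate* if it is within angle $\phi$ of the initial axis and of every vector presented so far.

*Lemma 1:* Suppose that $y_0,\dots,y_k$ are unit vectors with $\angle(w_j,y_j)\ge\theta$, and that $z$ is then a candidate. This history is part of a run on an admissible set. If the procedure is $K$-monotone and $k\ge K$, then $(w_{k+1}-w_k)\cdot z\ge0$.

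*Proof:* Normalize $z$, choose a unit vector $u\perp z$, and add the two vectors $z\cos\phi\pm u\sin\phi$ to those presented. The resulting set has $w_s=z$ and $\theta_s=\phi$. □

The next two lemmas give the upper bounds.

*Lemma 2:* Let $\angle(w,w_s)\le\phi$, and turn the unit vector $w$ toward a violator $y$ through an angle $\beta\in[0,\pi/2]$. Then $D=1-w\cdot w_s$ changes to
$$D^+\le D+1-\cos\beta-(\alpha+\kappa D)\sin\beta,\qquad \alpha=\frac{\cos\phi-\cos\theta}{\sin\theta}=\delta+O(\delta^2).$$

*Proof:* Write $y=w\cos\chi+g\sin\chi$, where $g\perp w$ is a unit vector and $\theta\le\chi\le2\phi<\pi$. Then
$$g\cdot w_s\ge\frac{\cos\phi-(1-D)\cos\chi}{\sin\chi}.$$
The right side has derivative $(1-D-\cos\phi\cos\chi)/\sin^2\chi\ge0$ in $\chi$, and equals $\alpha+\kappa D$ at $\chi=\theta$. Now use $D^+=1-(1-D)\cos\beta-(g\cdot w_s)\sin\beta$. □

Fix $\eta\in(0,1/4]$ and take $\beta=2(1-\eta)\delta$. For small $\delta$ we have $\alpha-\tan(\beta/2)\ge\eta\delta/2$, so
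$$D^+\le D-(\kappa D+\eta\delta/2)\sin\beta.\tag{5}$$
This rule is monotone. Starting from the value $D$, it makes at most
$$\frac{\ln(1+2\kappa D/(\eta\delta))}{\kappa\sin\beta}\quad(\kappa>0),\qquad\frac{2}{\eta\delta\sin\beta}\quad(\kappa=0)\tag{6}$$
corrections.

*Lemma 3:* There is a monotone procedure that makes at most $C^n|w_0-w_s|/\delta$ corrections.

*Proof:* Project $w_k$ onto the convex cone
$$V_k=\{z:\ y_j\cdot z\ge|z|\cos\phi\ \text{ for all }j\le k\},$$
and normalize to obtain $w_{k+1}$. Projection does not increase the norm or decrease inner products with members of $V_k$. Hence $w_{k+1}\cdot z\ge w_k\cdot z$ whenever $z\in V_k$ and $w_k\cdot z\ge0$. Taking $z=w_s$ shows inductively that the procedure is well defined and monotone.

Put $R=|w_0-w_s|$. If there is any correction, then $R\ge\delta/2$. Divide the sphere into at most $5^n$ sets of diameter at most 1, and let $x_1,\dots,x_M$ be axes falling in one set, in time order. Every axis after $w_k$ lies in $V_k$. It follows that
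$$\delta/2\le|x_i-x_j|\le2R,\qquad |x_j-x_l|\le|x_i-x_l|\qquad(i<j\le l).$$
So, for fixed $i<M$, the directions from $x_i$ to the later points have pairwise nonnegative inner products. The cone $G_i$ they generate is contained in its dual $G_i^*$.

Let $B$ be the unit ball and $Q_i=G_i^*\cap B$. Decomposing a vector into its projections on $G_i$ and $-G_i^*$ gives $B\subset Q_i-Q_i$. The Rogers–Shephard inequality $\operatorname{vol}(Q-Q)\le\binom{2n}{n}\operatorname{vol}Q$ for convex bodies [14] gives $\operatorname{vol}Q_i\ge4^{-n}\operatorname{vol}B$.

Let $v_i$ be the shortest vector in the convex hull of the unit directions from $x_i$. By Carathéodory's theorem, $|v_i|^2\ge1/(n+1)$. Thus every $v\in v_i+Q_i\subset2B$ satisfies $v\cdot(x_j-x_i)\ge\delta/(2n+2)$ for all $j>i$. Some $v\in2B$ lies in at least $8^{-n}(M-1)$ of these sets. The numbers $v\cdot x_i$ lie in an interval of length $4R$, so $M-1\le8^{n+1}(n+1)R/\delta$. Sum over the sets of the partition. □

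We turn to the lower bounds. Let $p:[0,L]\to S^{n-1}$ be smooth with $1\le|p'|\le2$. Let $\ell:[0,L]\to(0,1]$ be nonincreasing and 1-Lipschitz. Put $D(s,t)=1-p(s)\cdot p(t)$. For $\Lambda\ge2$, call $(p,\ell)$ a *$\Lambda$-track* if, for all $s\le t$,
$$p'(s)\cdot p(t)-\kappa|p'(s)|D(s,t)\ge\Lambda^{-1}\min\{t-s,\ell(s)\},\tag{7}$$
$$p'(s)\cdot p(t)\le\Lambda\ell(s),\qquad|p''(s)\cdot p(t)|\le\Lambda,\qquad\ell(s)|p''(s)|\le\Lambda.\tag{8}$$
Let $E_t$ be the convex hull of the ball of radius $\ell(t)$ about the origin and all chords $p(r)-p(r')$ with $r,r'\ge t$. Define
$$\|v\|_t=\max_{u\in E_t}v\cdot u,\qquad\bar y(t)=p(t)\cos\theta+\frac{p'(t)}{|p'(t)|}\sin\theta.$$
The norms $\|\cdot\|_t$ are nonincreasing in $t$.

*Lemma 4:* There is $A=A(\theta)>0$ with the following property. Let a $\Lambda$-track lie within angle $\theta/2$ of the initial axis, with $\delta\le\Lambda^{-A}\ell(L)$. Suppose that a $K$-monotone procedure has made at least $K$ corrections and has current axis $p(0)$. Suppose that each vector already presented, if any, is a unit vector $\bar y(0)+b$ with
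$$b\cdot p(t)\ge\frac{\|b\|_0^2}{\Lambda\ell(0)}\qquad(0\le t\le L).\tag{9}$$
Then the adversary can force at least $(1-1/\Lambda)(L-3\ell(0))/(2\delta)$ further corrections.

*Proof:* Put $\varepsilon=\Lambda^{-A/6}$, so that $\delta\le\varepsilon^6\ell(t)$. Write $X\preceq Z$ for $X\le\Lambda^CZ$, with $C$ independent of $A$. By taking $A$ large, we make each of the finitely many quantities $\Lambda^C\varepsilon$ below as small as needed. From (7) and (8), $0\le\kappa D(s,t)\le p'(s)\cdot p(t)\le\Lambda\ell(s)$. Hence
$$\begin{gathered}\ell(t)|v|\le\|v\|_t\le2|v|,\qquad\|p'(t)\|_t+\kappa\|p(t)\|_t\preceq\ell(t),\\ \|p''(t)\|_t\preceq1,\qquad\kappa|v|^2\preceq\ell(t)\ \text{ for }v\in E_t.\end{gathered}\tag{10}$$

Renumber the steps so that the current one is step 0. The adversary maintains times $0=t_0\le t_1\le\cdots$ and continues while $t_k\le L-\ell(0)$. A subscript $k$ on $p,p',\bar y,\ell,E$ or the norm means evaluation at $t_k$. Put $x_k=w_k-p_k$. We prove by induction that
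$$\|x_k\|_k\le\varepsilon\ell_k^2,\tag{11}$$
and that, for $i<k$,
$$|x_{i+1}-x_i|\le28\varepsilon(t_{i+1}-t_i),\qquad\|y_{i+1}-y_i\|_{i+1}\preceq t_{i+1}-t_i.\tag{12}$$
The implied exponents will not depend on $k$.

*Step 1: The violator.* Define
$$\xi_k=x_k/\ell_k,\qquad\mu_k=(p_k'-8\xi_k)\cdot w_k,\qquad h_k=p_k'-8\xi_k-\mu_kw_k,\qquad g_k=h_k/|h_k|.$$
Present $y_k=w_k\cos\theta+g_k\sin\theta$. This is a unit violator, since $g_k\perp w_k$.

Because $p_k'\cdot p_k=0$ and $x_k\cdot w_k=|x_k|^2/2$, we have $\mu_k=x_k\cdot(p_k'-4\xi_k)$. By (11), $|x_k|\le\varepsilon\ell_k$, so $\|\mu_kw_k\|_k\le5\varepsilon\ell_k$ and $\|h_k-p_k'\|_k\le13\varepsilon\ell_k$. With (10), this gives
$$1-13\varepsilon\le|h_k|\le3,\qquad\|y_k-\bar y_k\|_k\preceq\varepsilon\ell_k,\qquad\|h_k\|_k+\|g_k\|_k+\|y_k\|_k\preceq\ell_k.\tag{13}$$

*Step 2: Comparison with earlier violators.* For $j\le k$ put $m_j=\min\{t_k-t_j,\ell_j\}$, and let $\gamma=\sin\theta/(16\Lambda)$. By (11)–(13),
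$$|x_k-x_j|\le28\varepsilon m_j,\qquad\|y_j-y_k\|_k\preceq m_j,\qquad|(y_j-\bar y_j)\cdot(p_k-p_j)|\preceq\varepsilon m_j.$$
The last estimate uses both $p_k-p_j\in E_j$ and $|p_k-p_j|\le2(t_k-t_j)$. By (7), $\bar y_j\cdot(p_k-p_j)\ge8\gamma m_j$. Since $y_j\cdot w_j=y_k\cdot w_k=\cos\theta$, we obtain
$$(y_j-y_k)\cdot w_k=y_j\cdot(p_k-p_j)+y_j\cdot(x_k-x_j)\ge4\gamma m_j.$$

Consider the vectors
$$z^*=w_k\cos\delta+g_k\sin\delta,\qquad z_v=w_k+\varepsilon^5\ell_kg_k+u_v,$$
where $v\in E_k$ and $u_v=\varepsilon^3(v-(v\cdot g_k)g_k)$. Since $|v\cdot g_k|\preceq\ell_k$, all of them lie in $w_k+\Lambda^C\varepsilon^3E_k$. For each such vector $z$, therefore,
$$(y_j-y_k)\cdot z\ge2\gamma m_j\qquad(0\le j\le k).\tag{14}$$
A vector presented before step 0 has the form $y=y_0+b$, because $y_0=\bar y(0)$. Using $|b|\le2$, $x_0=0$ and (9),
$$b\cdot z\ge\frac{\|b\|_0^2}{\Lambda\ell_0}-56\varepsilon m_0-\Lambda^C\varepsilon^3\|b\|_0\ge-56\varepsilon m_0-\Lambda^{2C+1}\varepsilon^6\ell_0.$$
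As $\ell_0\le\ell_k+m_0$, adding (14) for $j=0$ gives
$$(y-y_k)\cdot z\ge\gamma m_0-\Lambda^{2C+1}\varepsilon^6\ell_k.\tag{15}$$

*Step 3: Candidates.* For small $\varepsilon$, all the vectors $z^*,z_v$ are within angle $\phi$ of the initial axis. Use $|z_v|\le(1+|z_v|^2)/2$, $|z_v|\le2$ and $\cos\phi\le\cos\theta+\delta$ to get
$$y_k\cdot z_v-|z_v|\cos\phi\ge\varepsilon^5\ell_k\sin\theta-\tfrac12(\varepsilon^{10}\ell_k^2+|u_v|^2)\cos\theta-2\delta.$$
Since $\cos\theta\le\kappa$, the subtracted terms are $\preceq\varepsilon^6\ell_k$ by (10). By (14) and (15), every $z_v$ is a candidate.

Also $y_k\cdot z^*=\cos\phi$. If $t_k\ge\ell_0$, then $m_0=\ell_0$ and the right side of (15) is nonnegative. In that case $z^*$ is a candidate too.

*Step 4: The response.* Let $\Delta$ denote the change from step $k$ to step $k+1$, and put $\sigma=\Delta w\cdot g_k$. Lemma 1 applied to $z_v$ gives
$$0\le-\tfrac12|\Delta w|^2+\varepsilon^5\ell_k\sigma+\varepsilon^3(\Delta w-\sigma g_k)\cdot v\qquad(v\in E_k).$$
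Taking $v=0$, and then the minimizing $v$, yields
$$0\le\sigma\le2\varepsilon^5\ell_k,\qquad\|\Delta w-\sigma g_k\|_k\le\varepsilon^2\ell_k\sigma.$$
Set $\tau=\sigma/|h_k|$ and $t_{k+1}=t_k+\tau$. Then $\tau\le4\varepsilon^5\ell_k$, so $t_{k+1}\le L$ and $\ell_{k+1}\ge\ell_k/2$. Taylor's formula gives
$$x_{k+1}=(1-8\tau/\ell_k)x_k-\tau\mu_kw_k+e,$$
where
$$e=\Delta w-\sigma g_k-\int_{t_k}^{t_{k+1}}(t_{k+1}-r)p''(r)\,dr.$$
By (10), $\|e\|_{k+1}\le3\varepsilon^2\ell_k\tau+\Lambda^C\tau^2\le\varepsilon\ell_k\tau$. Consequently,
$$\|x_{k+1}\|_{k+1}\le\varepsilon\ell_k^2+(-8+5+1)\varepsilon\ell_k\tau\le\varepsilon(\ell_k-\tau)^2\le\varepsilon\ell_{k+1}^2.$$
This proves (11) at step $k+1$. Likewise $\|\Delta x\|_{k+1}\le14\varepsilon\ell_k\tau$, which gives the first part of (12).

For the second part, we have $\|\Delta\xi\|_{k+1}\le30\varepsilon\tau$, $\|\Delta p'\|_{k+1}\preceq\tau$ and $|\Delta w|\le3\tau$. The formula $\mu=x\cdot(p'-4\xi)$ and the bound $|x_k|\le\varepsilon\ell_k$ give $|\Delta\mu|\preceq\tau$. Hence $\|\Delta h\|_{k+1}\preceq\tau$ and $|\Delta h|\preceq\tau/\ell_k$. Finally,
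$$\Delta g=\Delta h/|h_{k+1}|+h_k\,\Delta(1/|h|),$$
so (13) gives $\|\Delta g\|_{k+1}\preceq\tau$. Thus $\|\Delta y\|_{k+1}\preceq\tau$, completing the induction.

*Step 5: Counting.* The first time $t_k\ge\ell_0$ is at most $2\ell_0$. From then on, Lemma 1 gives $|w_{k+1}-z^*|\le|w_k-z^*|\le\delta$. Hence $\sigma\le2\delta$ and $\tau\le2\delta/(1-13\varepsilon)$. At least $(1-13\varepsilon)(L-3\ell_0)/(2\delta)$ corrections occur before $t_k$ can exceed $L-\ell_0$. By Lemma 1, every finite part of this history belongs to a run on an admissible set. □

The next two lemmas construct long tracks.

*Lemma 5:* Let $q\ge2$ and $d\ge1$ be integers, and put $\Gamma=25^{d+1}$. There is a function
$$\psi(\tau)=\sum_{i=1}^Mc_i\frac{\sin\omega_i\tau}{\omega_i},\qquad c_i>0,\quad\sum_i c_i=1,\quad0<\omega_i\le4,$$
with $M=O(d\ln^3q)$, such that $\Gamma^{-1}\min\{\tau,1\}\le\psi(\tau)\le\Gamma$ on $[0,q^d]$.

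*Proof:* Put $b=4q$ and $S_0(x)=\sum_{k\le b}\sin(kx)/k$. Summation by parts in the tail of the Fourier series of $(\pi-x)/2$ gives
$$\left|S_0(x)-\frac{\pi-x}2\right|\le\frac1{(b+1)\sin(x/2)}\le\frac2\pi\qquad(\pi/b\le x\le\pi).$$
Also $|S_0(x)|\le b|x|$. So $|S_0|\le\pi$ everywhere, and $S_0\ge0.434$ on $[\pi/b,1]$.

We thin this sum by Maurey's sampling argument. Let $H=\sum_{k\le b}1/k$. Draw $k_1,\dots,k_J$ independently from $\{1,\dots,b\}$ with probabilities $1/(kH)$, and put $S(x)=(H/J)\sum_i\sin(k_ix)$. The function $S-S_0$ has expectation zero and is $2Hb$-Lipschitz. Hoeffding's inequality on a grid of $O(Hb)$ points shows that some choice with $J=O(\ln^3b)$ has $|S-S_0|\le0.1$ everywhere. Since $S$ is concave on $[0,\pi/b]$,
$$|S|\le4,\qquad S(x)\ge\tfrac13\min\{qx,1\}\quad(0\le x\le1).$$

Let $\Psi(\tau)=\sum_{j=1}^d25^jS(\tau/q^j)$. Given $\tau\in[0,q^d]$, take the least $j\ge1$ with $\tau\le q^j$. Later terms are nonnegative. If $j=1$, the first term is at least $\min\{\tau,1\}$. Otherwise term $j$ is at least $25^j/3$, and the earlier terms total at least $-25^j/6$. Thus $\min\{\tau,1\}\le\Psi(\tau)\le\Gamma/5$.

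All frequencies are at most 4, and $\sin x\ge0.8x$ on $[0,1]$. Hence $1\le\Psi'(0)\le5\Psi(1/4)\le\Gamma$. Take $\psi=\Psi/\Psi'(0)$. □

*Lemma 6:* Let $q,d,\Gamma$ be as in Lemma 5, and let $n\ge C_1d\ln^3q$ for a suitable absolute constant $C_1$. Suppose that
$$0<\eta\le\tfrac14,\qquad a>0,\qquad a\ge(1+\eta)^3\kappa,\qquad0<r_0\le\frac\eta{1+a},$$
and put $\ell(t)=\eta ar_0^2e^{-at}/(4\Gamma)$. If $L>0$ and $a\ell(L)\ge q^{-d}$, there is a $(9\Gamma/\eta)$-track $(p,\ell)$ on $[0,L]$ with $D(s,t)\le r_0^2$. In particular, its angular diameter is at most $3r_0$.

*Proof:* Note that $\ell\le1$ and $a\ell\le1$. Define
$$U(v)=\big(\sqrt{c_i}\cos\omega_iv,\ \sqrt{c_i}\sin\omega_iv\big)_{i\le M},\qquad v(t)=\frac1{a\ell(t)},\qquad X(t)=\int_0^tU(v(\nu))\,d\nu.$$
Then $|U|=1$, $|U'|\le4$ and $U(v_1)\cdot U(v_2)=\psi'(v_2-v_1)$. Also $v'=1/\ell$ and $0<v\le q^d$. If $f(0)=0$, integration by parts gives
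$$\int_s^tf'(v(\nu)-v(s))\,d\nu=\ell(t)f(v(t)-v(s))+\int_s^ta\ell(\nu)f(v(\nu)-v(s))\,d\nu.$$
The weights on the right total $\ell(s)$. With $m=\min\{t-s,\ell(s)\}$, those on $[s+m,t]$ total $\ell(s+m)\ge\ell(s)/3$, and there $v(\nu)-v(s)\ge m/\ell(s)$. Taking $f=\psi$ and then $f=\psi'-1$, we obtain
$$\frac m{3\Gamma}\le F_1(s,t):=X'(s)\cdot(X(t)-X(s))\le\Gamma\ell(s),\qquad|X''(s)\cdot(X(t)-X(s))|\le2.\tag{16}$$

Add a slowly varying coordinate $r(t)=r_0e^{-at/2}$, and put
$$F_0(s,t)=r'(s)(r(t)-r(s))=\tfrac a2r(s)(r(s)-r(t))\le2\Gamma\ell(s)/\eta.$$
Then $\frac12(r(s)-r(t))^2\le F_0/a$, and
$$\tfrac12|X(t)-X(s)|^2=\int_s^tF_1(\nu,t)\,d\nu\le\tfrac\eta4(r(s)^2-r(t)^2)\le\eta F_0/a.$$

Set
$$x(t)=(r(t)-r(L),\,X(t)-X(L)),\qquad\zeta=\sqrt{1-|x|^2},\qquad p=(x,\zeta).$$
This uses $2M+2$ dimensions. We have $|x|^2\le2\eta^2$, and on that ball $\sqrt{1-|x|^2}$ is $\sqrt\eta$-Lipschitz. Therefore
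$$1\le|p'|\le1+\eta,\qquad D(s,t)\le(1+\eta)^2F_0/a\le r_0^2,\qquad\kappa|p'(s)|D(s,t)\le F_0.$$
With $F=F_0+F_1\le3\Gamma\ell(s)/\eta$, we have $\zeta(s)\zeta'(s)=F(s,L)\ge0$. Hence
$$F(s,t)\le p'(s)\cdot p(t)=F(s,t)+\zeta'(s)(\zeta(t)-\zeta(s))\le9\Gamma\ell(s)/\eta.$$
Together with (16), this proves (7) and the first part of (8).

Finally, $|x''(s)\cdot(x(t)-x(s))|\le3$. Since $x(L)=0$ and $\zeta\zeta''=-|p'|^2-x\cdot x''$, we get $|\zeta''|\le5$. Using $p''\cdot p=-|p'|^2$, it follows that $|p''(s)\cdot p(t)|\le10$. Also $\ell|p''|\le4+\ell|r''|+5\le10$. □

A unit-speed great circle arc with $L=\theta/4$ and $\ell=\theta/24$ is a 6-track, since $\sin\tau-\kappa(1-\cos\tau)\ge\tau/2$ for $0\le\tau\le\theta/4$. Lemma 4 therefore gives
$$N_0\ge c/\delta\qquad(n\ge2).\tag{17}$$
Here, and whenever $K=0$, the track is rotated to start at $w_0$ and (9) is vacuous.

***Proof of Theorem 3:*** The upper bound $C\lambda/\delta$ follows from (6). So does the upper bound in (2), since $\eta$ is arbitrary. Alternatively, run the rotation rule for $O(n/\delta)$ corrections. By (5), this makes $|w-w_s|\le C^{-n}$, with $C$ as in Lemma 3. The procedure of that lemma then needs at most $1/\delta$ further corrections.

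For the lower bounds, fix $\eta$ and take
$$a=(1+\eta)^3\kappa,\qquad r_0=\min\{\eta/(1+a),\theta/6\},\qquad\Lambda=9\Gamma/\eta.$$
Define $L$ by $\ell(L)=\max\{\Lambda^A\delta,q^{-d}/a\}$. Whenever $n\ge C_1d\ln^3q$, Lemmas 4 and 6 give
$$N_0\ge\frac{1-\eta}{2a\delta}\left(\min\{\lambda,d\ln q\}-Bd-C_\eta\right).\tag{18}$$
Here $B=(A+1)\ln25$, and $C_\eta$ depends only on $\theta,\eta$. If $L\le0$, the bound is trivial.

First take $\eta=1/4$, a fixed $q$ with $\ln q\ge2B$, and $d=\lfloor c_1\min\{n,\lambda\}\rfloor$. For small enough $c_1$, the dimension condition holds and $d\ln q\le\lambda$. Then (18) gives the required order once $\min\{n,\lambda\}$ exceeds a constant. Otherwise (17) applies.

Next, for any fixed $\eta$, choose $q$ with $\ln q\ge B/\eta$ and put $d=\lceil\lambda/\ln q\rceil$. If $n/\lambda\to\infty$, the dimension condition eventually holds. The bracket in (18) is at least $(1-\eta)\lambda-O(1)$. Letting $\eta\to0$ proves (2). □

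***Proof of Theorem 4:*** For the upper bounds we begin with angles of order $1/k$, as is usual for strongly convex problems. Put $R_0=1-\cos\phi$ and $R_{k+1}=R_k-\kappa^2R_k^2/4$. For $k<K$, rotate through the angle $\beta_k<\theta$ with $\sin\beta_k=\kappa R_k/2$. Since $\kappa^2R_0\le1$ and $1-\cos\beta_k\le\sin^2\beta_k$, Lemma 2 gives $1-w_k\cdot w_s\le R_k$ by induction. Also $R_K\le4/(\kappa^2K)$. Switching to the monotone rule and using (6),
$$N_K\le K+\frac{\ln(1+8/(\kappa\eta K\delta))}{\kappa\sin(2(1-\eta)\delta)}.$$
This gives the asymptotic upper bound. Taking $K=\lceil1/\delta\rceil$ gives the last assertion of the theorem, because $N_K$ is nonincreasing in $K$.

For the lower bound we may likewise assume that $K$ exceeds a constant depending on $\theta$. The adversary has three phases.

*Phase 1.* Put $e_0=w_0$. For $k<K$, choose a unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k,w_k$, and present the violator $e_0\cos\theta+e_{k+1}\sin\theta$. Let $z_0$ be the normalized sum of these $K$ vectors. Its inner product with each is $(\cos^2\theta+K^{-1}\sin^2\theta)^{1/2}$. So each is within angle $\theta-2\sigma$ of $z_0$, where $\sigma=\sin^2\theta/(4K)$. Since $\tan\angle(z_0,e_0)=K^{-1/2}\tan\theta$ and $K\delta\to0$, we may assume that
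$$\angle(z_0,e_0)+2\sigma\le\theta/4,\qquad\delta\le\sigma.$$

*Phase 2.* While the current axis $w$ has $\chi=\angle(w,z_0)\ge2\sigma$, present the point reached by moving from $w$ toward $z_0$ along a great circle through the angle $\max\{\chi,\theta\}$. This is a violator within angle $\theta-2\sigma$ of $z_0$. If the phase lasts $\delta^{-3/2}$ steps, we are done, since $z_0$ is a candidate.

Otherwise we reach an axis $w$ with $\chi<2\sigma$. Choose a unit vector $g\perp w$ so that $z=w\cos\sigma+g\sin\sigma$ is within angle $\sigma$ of $z_0$. Every presented vector $y$ then satisfies $y\cdot z\ge\cos(\theta-\sigma)$.

*Phase 3.* Fix $\eta$. In Lemma 6 take $a=(1+\eta)^3\kappa$, $d=1$, $q=\lceil1/(a\delta)\rceil$ and $r_0^2=c_\eta\sigma$. Choose the constant $c_\eta$ so small that
$$r_0\le\min\{\eta/(1+a),\theta/12\},\qquad\max\{r_0^2,\,9\Gamma\ell(0)/\eta\}\le\sigma/8.$$
Put $\Lambda=\sigma/\ell(0)$. This depends only on $\theta,\eta$ and exceeds $9\Gamma/\eta$. Define $L$ by $\ell(L)=\Lambda^A\delta$, so that
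$$aL=\ln\frac1{K\delta}-O_\eta(1).\tag{19}$$
Lemma 6 gives a $\Lambda$-track spanning $O(\lambda^3)$ dimensions. Since $n\ge\delta^{-2}$, we can place it so that $p(0)=w$, $p'(0)$ points along $g$, and the part of its span orthogonal to $w,g$ is orthogonal to all presented vectors. It lies within angle $\theta/2$ of $e_0$.

It remains to check (9) for $b=y-\bar y(0)$. The projection of $p(t)$ on the plane of $w,g$ is $Pw+Qg$, with $1-\sigma/8\le P\le1$ and $0\le Q\le\sigma/8$. Only this projection contributes to $b\cdot p(t)$, so $\|b\|_0\le\sigma|b|/4$. Moreover,
$$Pw+Qg=\frac{(P\sin\theta-Q\cos\theta)\,z-(P\sin\sigma-Q\cos\sigma)\,\bar y(0)}{\sin(\theta-\sigma)}.$$
Both parenthesized coefficients in the numerator are at least $\sigma/2$. As $b\cdot z\ge0$ and $b\cdot\bar y(0)=-|b|^2/2$, we conclude that
$$b\cdot p(t)\ge\sigma|b|^2/4\ge\|b\|_0^2/\sigma.$$
This is (9). Apply Lemma 4 with (19), and let $\eta\to0$. □

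***Proof of Theorem 5:*** The upper bounds follow from (6) and Lemma 3.

For the lower bounds, $\kappa=0$. In Lemma 6 take $\eta=1/4$, $r_0=1/8$, $0<a\le1$ and $L=1/a$. Then $9\Gamma/\eta\le\Gamma^2$ and $\ell(L)\ge a\Gamma^{-3}$. With $B=2A+3$, Lemmas 4 and 6 give
$$N_0\ge\frac1{4a\delta}\quad\text{if}\quad\Gamma^B\delta\le a\le1,\quad a^2q^d\ge\Gamma^3,\quad n\ge C_1d\ln^3q.\tag{20}$$

For (3), take $q=25^{10}$, $d=\lfloor c_2\min\{n,\lambda\}\rfloor$ and $a=1/\Gamma$. If $c_2$ is small enough and $d\ge1$, the conditions in (20) hold, and $N_0\ge\Gamma/(4\delta)$. If $d=0$, use (17).

For (4), take $d=\lceil\sqrt{27C_1\lambda^3/n}\,\rceil$ and $a=\Gamma^B\delta$. If $a\le1$, then $d\le\lambda$, and $q=\lceil\delta^{-2/d}\rceil$ satisfies $\ln q\le3\lambda/d$. Hence (20) applies. If $a>1$, then (17) gives $N_0\ge c/(a\delta)$. In both cases $N_0\ge c\,\Gamma^{-B}\delta^{-2}$, which proves (4). □
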